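# Joint Maximum Likelihood Estimation for Exploratory Item Response Analysis When the Constraint Is Too Tight

Claude

*Autonomous unpublished manuscript*

**Abstract**

The constrained joint maximum likelihood estimator (CJMLE) of Chen, Li and Zhang fits $K$ latent traits under a bound $C$ on the squared norm of each person and item vector. Its theory assumes that the true parameters obey the bound. In this paper, we ask what the estimator does when they do not. For rotation-invariant populations with equally discriminating items, the answer depends on the true number $d$ of traits. If $d\ge4$, the loading space is recovered for every $C$. If $d=2$ or $3$ and $K>d$, every violated bound $C\ge9$ creates a spurious factor of the same order as the true ones. We then show that a tight bound can be an advantage. Under a condition that we verify for rotation-invariant and for simple loading structures, with high probability the CJMLE is the same for all $K\ge d$ and has rank exactly $d$. It estimates the normalized loadings uniformly over items, at a rate free of $K$, and all local maximizers are global once $K$ exceeds a constant. In contrast, a bound that is satisfied with room to spare gives an estimate of rank $K$.

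KEY WORDS: Item response theory, joint maximum likelihood estimator, misspecified constraint, number of factors, max-norm, spherical harmonics, local maxima

## 1 Introduction

Joint maximum likelihood estimation treats both person and item parameters as fixed effects, which makes it attractive for exploratory analysis of large response matrices. Chen, Li and Zhang (2017) made it consistent for multidimensional logistic models by restricting all parameter vectors to a ball of squared radius $C$. Their results require the true vectors to lie in that ball, and they regard the smallest such $C$ as ideal.

This requirement is easily violated. It fails for every fixed $C$ when the traits are normally distributed, and cross validation does not enforce it. The simulations of Chen, Li and Zhang use $C=2.25K$, but for their personality data cross validation selects $K=15$ and $C=4$. Four of the fifteen fitted traits are hard to interpret. It is thus natural to ask what a bound that is too small does to the factor structure. Can it create factors that do not exist? Can it remove surplus ones?

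Later theory does not address these questions. Chen and Li (2022) allow $K$ to exceed the true dimension and obtain mean squared error of order $K(N+J)/n$ from $n$ responses of $N$ respondents to $J$ items. They select the dimension by an information criterion. Cai and Zhou (2013) leave $K$ unrestricted, which gives a convex program, and obtain the order $\sqrt{(N+J)/n}$. Both assume that the truth is feasible. Rowwise guarantees are available when the dimension is correctly specified (Chen and Li, 2024; Cui and Xu, 2026; Huang and Gu, 2026), and Liao et al. (2026) treat surplus factors in linear models.

In this paper, we give two answers. First, in rotation-invariant populations with equally discriminating items, a tight bound can create a strong spurious factor in dimensions two and three, and in no other dimension. Second, under a population condition, a tight bound removes all surplus dimensions exactly, in finite samples and with nearly all responses missing. One fit then gives the number of traits, and the normalized parameters are estimated with mean squared error of order $(N+J)/n$, however large $K$ is. To our knowledge, neither phenomenon has been described for the CJMLE or for max-norm constrained likelihood.

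Several of our tools are borrowed. That symmetry can protect directions against misspecification is familiar from regression (Li and Duan, 1989), and rank recovery by a convex method is known for the trace norm (Bach, 2008). Certifying a low-rank solution by a positive semidefinite matrix goes back to Burer and Monteiro (2003). Building the certificate by a leave-one-out argument follows Zhong and Boumal (2018). Our treatment of local maxima adapts the random perturbations used for linear objectives by Mei et al. (2017), McRae and Boumal (2024), and Rakoto Endor and Waldspurger (2024).

Section 2 describes the setting, Section 3 states the main results, and Section 4 discusses their scope. All proofs are in the Appendix.

## 2 Method

### 2.1 Model

Respondent $i=1,\dots,N$ and item $j=1,\dots,J$ have true parameters $\theta_i^*,a_j^*\in\mathbb R^d$, the rows of $\Theta^*$ and $A^*$. The binary responses are independent, with
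$$P(Y_{ij}=1)=\sigma(a_j^*\cdot\theta_i^*),\qquad \sigma(x)=e^x/(1+e^x).$$
Let $\omega_{ij}$ indicate that $y_{ij}$ is observed. With $\ell(y,m)=ym-\log(1+e^m)$, the joint log-likelihood of $M=(m_{ij})$ is $l(M)=\sum_{i,j}\omega_{ij}\ell(y_{ij},m_{ij})$.

The parameters are fixed. We compare their empirical distributions $F_N$ and $G_J$ with two reference populations $F$ and $G$ through
$$\eta=W_2(F_N,F)+W_2(G_J,G),$$
where $W_2$ is the quadratic Wasserstein distance. Throughout, $\theta\sim F$ and $a\sim G$ are independent and have finite second moments. If the parameters are independent samples from $F$ and $G$, then $\eta\to0$ almost surely.

### 2.2 Constrained Joint Maximum Likelihood Estimator

A CJMLE with $K$ traits is a solution $(\hat\Theta,\hat A)$ of
$$\max\ l(\Theta A^\top)\quad\text{s.t.}\quad \theta_i,a_j\in\mathbb R^K,\ \ \|\theta_i\|^2\le C,\ \ \|a_j\|^2\le C\ \text{ for all } i,j.\tag{1}$$
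We write $\hat M=\hat\Theta\hat A^\top$, and $s_k(\cdot)$ for the $k$th largest singular value. The union over $K$ of the feasible products $\Theta A^\top$ is a convex set, the max-norm ball of radius $C$. Chen, Li and Zhang make the following assumptions.

**A1.** $\|\theta_i^*\|^2\le C$ and $\|a_j^*\|^2\le C$ for all $i,j$.

**A2.** The $\omega_{ij}$ are independent Bernoulli variables with mean $\nu=n/(NJ)$, independent of the responses.

We assume A2 throughout and drop A1. Limits are taken as $N,J\to\infty$ with $n\ge(N+J)\log(N+J)$ and $C$ fixed. For comparison, we first record that a generous bound never leaves a dimension unused.

**Proposition 1.** *Suppose that A1 holds with a constant $C'<C$ in place of $C$. Then for each fixed $K$, with probability tending to 1, every CJMLE has $\operatorname{rank}(\hat M)=K$.*

## 3 Theory

We first ask whether a tight bound creates factors. Let $V^*$ be the column space of $A^*$, and let $\angle$ denote the largest principal angle.

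**Theorem 1.** *Let $G$ be uniform on the sphere of radius $\alpha$. Let $F$ be rotation invariant, with no atom at the origin and $P(\alpha\|\theta\|>C)>0$. Suppose that $\eta\to0$.*

*(a) Let $d=1$ or $d\ge4$, and let $\tilde\Theta$ be obtained by projecting each row of $\Theta^*$ onto the ball of radius $C/\alpha$. For every sequence $K\ge d$,*
$$\frac1{NJ}\|\hat M-\tilde\Theta(A^*)^\top\|_F^2\to0\quad\text{in probability}.$$
*Hence $s_{d+1}(\hat M)=o_P(\sqrt{NJ})$, and the span $\hat V_d$ of the $d$ leading right singular vectors of $\hat M$ satisfies $\sin\angle(V^*,\hat V_d)\to0$ in probability.*

*(b) Let $d\in\{2,3\}$ and $C\ge9$. For each fixed $K>d$ there is $c>0$ such that, with probability tending to 1, every CJMLE satisfies $s_{d+1}(\hat M)\ge c\sqrt{NJ}$.*

Theorem 1 covers normally distributed traits. In part (b), the spurious singular value has the order $\sqrt{NJ}$ of a true factor, however slight the violation of A1, although $c$ may be small. The dividing dimension comes from one inequality: the odd normalized Gegenbauer polynomials satisfy $|P_k(t)|\le|t|$ when $d\ge4$, while $P_3$ violates this when $d=2,3$.

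We next ask whether surplus dimensions can vanish exactly. Let $\mathcal T$ and $\mathcal A$ be compact sets containing the supports of $F$ and $G$, respectively. Suppose that there are Lipschitz maps $u:\mathcal T\to S^{d-1}$ and $v:\mathcal A\to S^{d-1}$ for which the residual
$$r(\theta,a)=\sigma(a\cdot\theta)-\sigma\{Cu(\theta)\cdot v(a)\}$$
has the following properties.

**B1.** There are positive functions $\mu$ on $\mathcal T$ and $\lambda$ on $\mathcal A$ such that, at every point,
$$\int r(\theta,a)v(a)\,G(da)=\mu(\theta)u(\theta),\qquad \int r(\theta,a)u(\theta)\,F(d\theta)=\lambda(a)v(a).$$

**B2.** The operator from $L^2(G)$ to $L^2(F)$ with kernel $\kappa=r/\sqrt{\mu\lambda}$ has $s_{d+1}(\kappa)<1$.

**B3.** The only symmetric matrix $B$ with $u^\top Bu=v^\top Bv=0$ almost surely is $B=0$.

B1 is the population score equation with all constraints active. B2 is a spectral gap condition, and B3 excludes oblique indeterminacy. Propositions 2 and 3 verify them.

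**Theorem 2.** *Suppose that B1–B3 hold and that $\theta_i^*\in\mathcal T$, $a_j^*\in\mathcal A$ for all $i,j$. There are positive constants $c_0,C_1,K_0$, depending only on the objects in B1–B3, such that the following holds with probability at least $1-C_1/(N+J)$ whenever $\eta\le c_0$ and $n\ge C_1(N+J)\log(N+J)$.*

*(a) There are $\hat\Theta\in\mathbb R^{N\times d}$ and $\hat A\in\mathbb R^{J\times d}$, both of rank $d$ and with all rows of squared norm $C$, such that for every $K\ge d$ the solutions of (1) are exactly the pairs $(\hat\Theta Q,\hat AQ)$ with $Q\in\mathbb R^{d\times K}$, $QQ^\top=I_d$. In particular, $\hat M$ is unique, does not depend on $K$, and has rank $d$.*

*(b) The errors $e_i=\|\hat\theta_i-\sqrt C\,u(\theta_i^*)\|$ and $\tilde e_j=\|\hat a_j-\sqrt C\,v(a_j^*)\|$ satisfy*
$$\frac1N\sum_ie_i^2+\frac1J\sum_j\tilde e_j^2\le C_1\Big(\eta^2+\frac{N+J}n\Big),$$
$$\max_{i,j}\,(e_i^2+\tilde e_j^2)\le C_1\Big(\eta^2+\frac{(N+J)\log(N+J)}n\Big).$$

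*(c) For every $K\ge K_0$, every local maximizer of (1) is a global maximizer.*

We make three remarks. First, the rank in (a) is exact, with no thresholding. By Proposition 1, this cannot happen for fixed $K>d$ when A1 holds with room to spare. Second, the estimate is also the unique solution of the convex max-norm program, and it is determined up to an orthogonal rotation. Third, the sampling condition is that of Chen, Li and Zhang up to a constant, and $\eta$ need not tend to zero.

**Corollary 1.** *Suppose that B1–B3 hold, the parameters are independent samples from $F$ and $G$, and $n\ge C_1(N+J)\log(N+J)$. Then (a) and (c) hold with probability tending to 1, and the bounds in (b) hold in the $O_P$ sense without the term $\eta^2$. If $v$ agrees with an invertible linear map on the support of $G$, then the entire column space $\hat V$ of the estimated loading matrix satisfies*
$$\sin\angle(V^*,\hat V)=O_P\big(\sqrt{(N+J)/n}\big),$$
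*simultaneously for all $K\ge d$.*

In the next two propositions, $\mathcal T$ and $\mathcal A$ are the supports of $F$ and $G$. They are assumed compact, with $\|\theta\|\ge\tau>0$ on $\mathcal T$ and $\|a\|\ge\alpha>0$ on $\mathcal A$.

**Proposition 2.** *Let $F$ and $G$ be rotation invariant, and let $d=1$ or $d\ge4$. Then B1–B3 hold for every $C<\alpha\tau$, with $u(\theta)=\theta/\|\theta\|$ and $v(a)=a/\|a\|$.*

**Proposition 3.** *Let $d$ be arbitrary. Suppose that $G$ is carried by the coordinate axes and gives positive mass to each. Suppose that $F$ is invariant under a sign change of any coordinate and gives no mass to the coordinate hyperplanes. Then B1–B3 hold with $v(a)=a/\|a\|$ for all sufficiently small $C$. If $\|a\|$ is constant on the part of $\mathcal A$ on each axis, they hold for every $C<\alpha\tau$.*

In both cases the CJMLE estimates the row-normalized loading matrix. Under simple structure, this matrix is the scoring key of the test, with entries $0$ and $\pm1$.

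B1–B3 persist when $\mathcal T$ and $\mathcal A$ are enlarged to small closed neighborhoods (Section 5.4). Theorem 2 therefore gives rank exactly $d$ also for small cross-loadings and weakly correlated traits.

As an illustration, sample the parameters uniformly from the sphere of radius $\sqrt{C^*}$ and fix $K>d$. With probability tending to 1, the results combine as follows.

| Bound | True dimension | Fitted matrix |
|---|---|---|
| $C>C^*$ | any | rank $K$ |
| $C<C^*$ | $d=1$ or $d\ge4$ | rank exactly $d$ |
| $9\le C<C^*$ | $d=2,3$ | at least $d+1$ singular values of order $\sqrt{NJ}$ |

## 4 Discussion

In this paper, we have studied the CJMLE under a bound that excludes the truth. Such a bound sacrifices information on the lengths of the parameter vectors. Under the conditions of Propositions 2 and 3, it preserves the directions of the loadings and removes surplus dimensions. In other populations it adds a factor, so a strong fitted factor need not correspond to a trait.

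The results have limits. We have verified B1–B3 only for symmetric populations and their neighborhoods, in the model without separate intercepts, and we do not claim that they hold for any particular data set. Exact rank recovery is proved only for traits bounded away from the origin. For normal traits, Theorem 1 gives the weaker asymptotic statement. The constant 9 is not optimized. Finally, Theorem 2(c) describes the local maximizers and does not give a convergence rate for alternating minimization.

## 5 Appendix

### 5.1 Proof of Theorem 1

In this subsection $u=\theta/\|\theta\|$, $v=a/\|a\|$ and $t=u\cdot v$. Let $P_k$ be the Gegenbauer polynomial of degree $k$ for $S^{d-1}$, with $P_k(1)=1$. By the addition theorem, $P_k(t)$ is the inner product of a unit vector depending on $u$ and a unit vector depending on $v$, given by the same map.

**Lemma 1.** *Let $F,G$ be rotation invariant without atoms at the origin, and let $d=1$ or $d\ge4$. Let $r$ be a bounded function of $(\|\theta\|,\|a\|,t)$, odd in $t$, with $rt\ge0$. Put $\mu=E(rt\mid\theta)$ and $\lambda=E(rt\mid a)$. Then $E(rv\mid\theta)=\mu u$, $E(ru\mid a)=\lambda v$, and*
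$$2E(r\phi\psi)\le E(\mu\phi^2)+E(\lambda\psi^2)\tag{2}$$
*for all $\phi\in L^2(F)$, $\psi\in L^2(G)$. If $rt>0$ almost surely, equality requires $\phi=b\cdot u$ and $\psi=b\cdot v$ for some $b\in\mathbb R^d$.*

*Proof.* We first show that $|P_k(t)|\le|t|$ for odd $k$. For $d=4$ we have $P_{2m-1}(\cos x)=\sin(2mx)/(2m\sin x)$, and $|\sin 2mx|\le m|\sin2x|$ gives the claim. For $d>4$, the kernel $P_k(u\cdot v)$ is positive definite on $S^3$. By Schoenberg (1942), such a kernel is a nonnegative combination of the Gegenbauer polynomials for $S^3$. Only odd degrees occur and the coefficients sum to 1, so the claim follows. For odd $k\ge3$, the inequality is strict outside a finite set.

Let $r_k=E\{rP_k(t)\mid\|\theta\|,\|a\|\}$. Then $r_k=0$ for even $k$, and $|r_k|\le r_1$ for odd $k$. When $d=1$, only $k=0,1$ occur. By the Funk–Hecke formula, averaging against $r$ over directions multiplies a spherical harmonic of degree $k$ by $r_k$. Degree one gives the two identities.

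Expand $\phi$ and $\psi$ in one orthonormal basis of spherical harmonics. Both sides of (2) split over the basis. The radial coefficients $\phi_0(\|\theta\|)$, $\psi_0(\|a\|)$ of a harmonic of degree $k$ satisfy
$$2E(r_k\phi_0\psi_0)\le E\{r_1(\phi_0^2+\psi_0^2)\}=E(\mu\phi_0^2)+E(\lambda\psi_0^2).$$
This proves (2). If $rt>0$ almost surely, then $|r_k|<r_1$ for $k\ne1$. Equality then forces $\phi_0=\psi_0=0$ for $k\neq1$, and $\phi_0=\psi_0$ almost surely for $k=1$. By independence, the latter are constant. ∎

Let $\mathcal F_K$ be the set of kernels $m(\theta,a)=Cx(\theta)\cdot z(a)$, with $x,z$ measurable maps into the unit ball of $\mathbb R^K$. The union $\mathcal F_\infty$ of these sets is convex. Put $L(m)=E\,\ell\{\sigma(a\cdot\theta),m\}$. This functional is strongly concave on $\mathcal F_\infty$, because $|m|\le C$. Ranks and singular values of kernels refer to their integral operators.

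**Lemma 2.** *Suppose that $m$ maximizes $L$ over $\mathcal F_K$ and has rank less than $K$. Put $r=\sigma(a\cdot\theta)-\sigma(m)$. Then $E(rm')\le E(rm)$ for all $m'\in\mathcal F_\infty$, so $m$ maximizes $L$ over $\mathcal F_\infty$. The same holds for problem (1), with $r$ replaced by $\nabla l(\hat M)$ and expectations by sums.*

*Proof.* Write $m=Cx\cdot z$. Project $x$ onto the range of $E(zz^\top)$, then $z$ onto the range of $E(xx^\top)$, and repeat until the ranges agree. This preserves $m$ and the norm bounds, and the common range has dimension $\operatorname{rank}(m)$. We may thus take $x,z$ in $\mathbb R^{K-1}$.

For functions $\phi(\theta),\psi(a)$ with values in $[-1,1]$, the maps $(\sqrt{1-s\phi^2}\,x,\sqrt s\,\phi)$ and $(\sqrt{1-s\psi^2}\,z,\sqrt s\,\psi)$ are feasible. Differentiating at $s=0^+$ gives
$$E\big[r\{C\phi\psi-(\phi^2+\psi^2)m/2\}\big]\le0.$$
After adding two coordinates, any $m'$ has a factorization with unit vectors. Sum the inequality over its coordinates. The finite case is identical. ∎

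Take independent optimal couplings $(I_1,\theta)$ and $(I_2,a)$, where $I_1$ and $I_2$ are a uniform respondent and a uniform item. Thus
$$E\|\theta^*_{I_1}-\theta\|^2+E\|a^*_{I_2}-a\|^2\le\eta^2.\tag{3}$$
With the data held fixed, define $\bar m=E(\hat m_{I_1I_2}\mid\theta,a)$, which lies in $\mathcal F_K$.

**Lemma 3.** *Let $\eta\to0$, let $K'$ be fixed, and let $K\ge K'$. For a constant $c>0$, uniformly over all CJMLEs,*
$$L(\bar m)-cE(\hat m_{I_1I_2}-\bar m)^2\ge\sup_{\mathcal F_{K'}}L-o_P(1).$$

*Proof.* Every feasible $M$ has nuclear norm at most $C\sqrt{NJ}$. By Lemma A.1 of Davenport et al. (2014), uniformly over such matrices, $l(M)-l(0)$ differs from its mean by $O_P(\sqrt{n(N+J)+NJ\log(NJ)})=o_P(n)$. By (3), $El(M)/n$ differs uniformly by $o(1)$ from $E\,\ell\{\sigma(a\cdot\theta),m_{I_1I_2}\}$. So $\hat M$ maximizes the last expression up to $o_P(1)$.

If $m\in\mathcal F_{K'}$ has Lipschitz factors, the matrix $(m(\theta_i^*,a_j^*))$ is feasible and its value tends to $L(m)$. Such kernels are dense in $\mathcal F_{K'}$. Jensen's inequality for a strongly concave function finishes the proof. ∎

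Define $m_C=\min(\alpha\|\theta\|,C)\,t\in\mathcal F_d$ and $r=\sigma(\alpha\|\theta\|t)-\sigma(m_C)$. Then $r$ is odd in $t$, $rt\ge0$, and $rm_C=Crt$.

*Proof of (a).* Let $m=Cx\cdot z\in\mathcal F_\infty$. Summing (2) over coordinates gives
$$E(rm)\le C(E\mu+E\lambda)/2=CE(rt)=E(rm_C).$$
Strong concavity yields $L(m_C)-L(m)\ge cE(m-m_C)^2$. Lemma 3 with $K'=d$ now gives $E(\hat m_{I_1I_2}-m_C)^2=o_P(1)$. Since $m_C$ is the inner product of $a$ with the projection of $\theta$, the Frobenius bound follows from (3).

Both $\tilde\Theta^\top\tilde\Theta/N$ and $(A^*)^\top A^*/J$ converge to positive multiples of $I_d$. The remaining claims follow from the Weyl and Wedin perturbation inequalities. ∎

*Proof of (b).* We show first that no maximizer $m$ of $L$ over $\mathcal F_K$ has rank at most $d$. Otherwise, by Lemma 2, $m$ is the unique maximizer over $\mathcal F_\infty$. It is then invariant under simultaneous orthogonal transformations of $\theta$ and $a$. It is also odd in $\theta$, because $\ell(1-y,-m)=\ell(y,m)$. Hence
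$$m=\sum_{k\text{ odd}}b_k(\|\theta\|)P_k(t).$$
Each nonzero term contributes $2$ to the rank if $d=2$, and $2k+1$ if $d=3$. So $m=b(\|\theta\|)P_k(t)$ for a single $k$, with $|b|\le C$, and $k=1$ if $d=3$.

If $d=2$, then $P_k(\cos x)=\cos kx$, so $m$ and $|b|t$ have the same distribution given $\|\theta\|$. The rearrangement inequality gives $L(|b|t)\ge L(m)$, and uniqueness lets us take $k=1$ here too. Every $b$ with $|b|\le C$ is feasible, and maximizing separately for each $\|\theta\|$ gives $m=m_C$.

Now test Lemma 2 with $m'=-CP_3(t)$, where $P_3(t)=\{(d+2)t^3-3t\}/(d-1)$. Since $r=\int_C^{\max(C,\alpha\|\theta\|)}t\sigma'(st)\,ds$,
$$E\{r(m'-m_C)\}=\frac C{d-1}\int_C^\infty P(\alpha\|\theta\|>s)\,H_d(s)\,ds,$$
where $H_d(s)=E[t^2\sigma'(st)\{4-d-(d+2)t^2\}]$. It suffices to show that $H_d(s)>0$ for $s\ge9$. We use the logistic moments $\int_0^\infty x^2\sigma'(x)\,dx=\pi^2/6$ and $\int_0^\infty x^4\sigma'(x)\,dx=7\pi^4/30$.

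For $d=3$, $t$ is uniform, so
$$H_3(s)\ge\int_0^\infty t^2\sigma'(st)(1-5t^2)\,dt=\frac{\pi^2}{6s^3}\Big(1-\frac{7\pi^2}{s^2}\Big)>0.$$

For $d=2$, $H_2(s)$ is a positive multiple of $\int_0^1t^2\sigma'(st)(1-2t^2)(1-t^2)^{-1/2}dt$. The part over $[0,1/\sqrt2]$ is at least
$$\int_0^\infty t^2\sigma'(st)(1-2t^2)\,dt=\frac{\pi^2}{6s^3}\Big(1-\frac{14\pi^2}{5s^2}\Big)\ge s^{-3}.$$
On $[1/\sqrt2,1]$ we have $t^2\sigma'(st)\le e^{-s/\sqrt2}/2$, and the remaining factor is nonpositive with integral $-1/2$. The total is at least $s^{-3}-e^{-s/\sqrt2}/4>0$. This contradicts Lemma 2.

It follows that there is $c>0$ such that $s_{d+1}(m)\ge c$ whenever $m\in\mathcal F_K$ and $L(m)\ge\sup_{\mathcal F_K}L-c$. If not, take a maximizing sequence with $s_{d+1}\to0$, and pass to a subsequence along which both factors converge weakly. The kernels converge weakly to an element of $\mathcal F_K$. It is a maximizer, since $L$ is concave and continuous. All its $(d+1)\times(d+1)$ compressions are singular, so it has rank at most $d$, which was just excluded.

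Lemma 3 with $K'=K$ now gives $s_{d+1}(\bar m)\ge c$ with probability tending to 1. Conditional expectations are contractions, so $s_{d+1}(\hat M)/\sqrt{NJ}\ge s_{d+1}(\bar m)$. ∎

### 5.2 Proof of Theorem 2

**Notation.** Indices $p,q$ range over the disjoint union of respondents and items, while $i$ is always a respondent and $j$ an item. Put
$$(w_i,u_i,\mu_i)=(1/N,\,u(\theta_i^*),\,\mu(\theta_i^*)),\qquad (w_j,u_j,\mu_j)=(1/J,\,v(a_j^*),\,\lambda(a_j^*)),$$
and $r_{ij}=r(\theta_i^*,a_j^*)$. Arrays indexed by $(i,j)$ are extended symmetrically, and by zero to pairs on the same side. For an array $h=(h_p)$ of scalars or vectors, let $\|h\|_w^2=\sum_pw_p\|h_p\|^2$. Define
$$D(h,x)=\min_B\|(h_p-Bx_p)_p\|_w,$$
the minimum being over matrices of the appropriate size.

After dividing all parameter vectors by $\sqrt C$, problem (1) is to maximize
$$f(x)=\frac1{Cn}\sum_{i,j}\omega_{ij}\ell(y_{ij},Cx_i\cdot x_j)\quad\text{over }\|x_p\|\le1.$$
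Put $R_{ij}(x)=\omega_{ij}\{y_{ij}-\sigma(Cx_i\cdot x_j)\}/n$, so that $ER_{ij}(u)=w_iw_jr_{ij}$. For $x$ with unit rows, define
$$\mu_p(x)=\frac1{w_p}\sum_qR_{pq}(x)\,x_p\cdot x_q,\qquad S_x(h)=\sum_pw_p\mu_p(x)\|h_p\|^2-2\sum_{i,j}R_{ij}(x)\,h_i\cdot h_j.$$
Let $\delta^2=(N+J)/n$ and $\delta_1^2=\delta^2\log(N+J)$. We fix a small constant $\varepsilon$, and then choose $c_0$ and $C_1$ so that $\eta$ and $\delta_1$ are small relative to $\varepsilon$. Implicit constants do not depend on $\varepsilon,N,J,n$ or $K$.

The functions $\mu,\lambda$ are Lipschitz and bounded away from zero. By B1 and (3),
$$\beta_p:=\Big\|\sum_qw_qr_{pq}u_q-\mu_pu_p\Big\|\lesssim\eta.$$
B1 also gives $E(\mu uu^\top)=E(\lambda vv^\top)=:\Sigma$, and B3 with $B=bb^\top$ shows that $\Sigma$ is positive definite. By (3) and B3, whenever $x$ has unit rows and $\max_p\|x_p-u_p\|\le2\varepsilon$,
$$\sum_iw_ix_ix_i^\top\succeq cI,\qquad\sum_jw_jx_jx_j^\top\succeq cI,\qquad\sum_pw_p(x_p^\top Bx_p)^2\ge c\|B\|_F^2\tag{4}$$
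for all symmetric $B$.

**Concentration.** Let $Z_{ij}$ be independent and centered, with $|Z_{ij}|\lesssim1$ and variance $O(\nu)$. With probability $1-O((N+J)^{-3})$,
$$\Big|\frac1n\sum_qZ_{pq}\Big|\lesssim w_p\delta_1\ \text{ for all }p,\qquad\Big|\frac1n\sum_{i,j}Z_{ij}\,g_i\cdot h_j\Big|\lesssim\delta\|g\|_w\|h\|_w\ \text{ for all }g,h.\tag{5}$$
The first bound is Bernstein's inequality. The second follows from the bound $\|Z\|_2\lesssim\sqrt{\nu(N+J)}+\sqrt{\log(N+J)}$, valid with this probability (Bandeira and van Handel, 2016, Corollary 3.12 and Remark 3.13).

We work on the event that (5) holds for the centered versions of $\omega_{ij}$, $nR_{ij}(u)$ and $nR_{ij}(u)u_i\cdot u_j$. In particular,
$$\sum_q\omega_{pq}\le2nw_p\quad\text{for all }p.\tag{6}$$

**Step 1: the spectral gap.** We claim that, for $x$ with unit rows and $\max_p\|x_p-u_p\|\le2\varepsilon$,
$$\mu_p(x)=\mu_p+O(\varepsilon),\qquad S_x(h)\ge c_1D(h,u)^2-O(\varepsilon)\|h\|_w^2.\tag{7}$$
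It suffices to treat scalar $h$. Since $|R_{ij}(x)-R_{ij}(u)|\lesssim\varepsilon\omega_{ij}/n$, (5) and (6) give the first claim. They also show that $S_x(h)$ is within $O(\varepsilon)\|h\|_w^2$ of
$$\bar S(h)=\sum_pw_p\mu_ph_p^2-2\sum_{i,j}w_iw_jr_{ij}h_ih_j.$$

Write $h_p=b\cdot u_p+h'_p$ with $\sum_pw_p\mu_ph'_pu_p=0$. Then $\|b\|+\|h'\|_w\lesssim\|h\|_w$, and $\beta_p\lesssim\eta$ gives $\bar S(h)=\bar S(h')+O(\eta)\|h\|_w^2$.

By B1, the pairs $(\sqrt\mu\,b\cdot u,\sqrt\lambda\,b\cdot v)$ form a $d$-dimensional singular space of $\kappa$ with singular value 1. The corresponding part of the kernel is $\kappa_0=\sqrt{\mu\lambda}\,u^\top\Sigma^{-1}v$. By B2, the Lipschitz kernel $\kappa_1=\kappa-\kappa_0$ has operator norm $1-\gamma<1$.

Put $g_p=\sqrt{\mu_p}\,h'_p$ and $\zeta=\sum_iw_i\mu_ih'_iu_i=-\sum_jw_j\mu_jh'_ju_j$. Then
$$\bar S(h')=\|g\|_w^2+2\zeta^\top\Sigma^{-1}\zeta-2E\{\kappa_1(\theta^*_{I_1},a^*_{I_2})\,g_{I_1}g_{I_2}\}.$$
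By (3) and the Cauchy–Schwarz inequality, replacing the arguments of $\kappa_1$ by $(\theta,a)$ costs $O(\eta)\|g\|_w^2$. After that replacement, conditioning on $(\theta,a)$ bounds the last term in absolute value by $(1-\gamma)\|g\|_w^2$. Thus $\bar S(h')\ge(\gamma-O(\eta))\|g\|_w^2$, which proves (7).

**Step 2: a local concave problem.** Let $\mathcal B$ be the convex set of arrays $\xi$ with $\xi_p\perp u_p$ and $\|\xi_p\|\le\varepsilon$. Define
$$x_p(\xi)=\sqrt{1-\|\xi_p\|^2}\,u_p+\xi_p,\qquad T(\xi)=\sum_pw_p(\xi_pu_p^\top-u_p\xi_p^\top),$$
$$\Phi(\xi)=f(x(\xi))-\tfrac12\|T(\xi)\|_F^2.$$
The penalty serves only to fix the rotation.

Along a direction $h$ with $h_p\perp u_p$, we have $\dot x_p=h_p+O(\varepsilon\|h_p\|)$ and $\ddot x_p=-\|h_p\|^2x_p+O(\varepsilon\|h_p\|^2)$. Concavity of $\ell$ and (6) give
$$\ddot\Phi\le-S_{x(\xi)}(h)-\|T(h)\|_F^2+O(\varepsilon)\|h\|_w^2.$$

Write $h_p=Bu_p+h'_p$ with $\|h'\|_w=D(h,u)$. Since $u_p^\top Bu_p=-u_p\cdot h'_p$, (4) bounds the symmetric part of $B$ by $O(\|h'\|_w)$. Let $B_a$ be the antisymmetric part and $\Gamma=\sum_pw_pu_pu_p^\top$. Then
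$$T(h)=B_a\Gamma+\Gamma B_a+O(\|h'\|_w),\qquad\langle B_a,B_a\Gamma+\Gamma B_a\rangle\gtrsim\|B_a\|_F^2.$$
Hence $\|h\|_w\lesssim D(h,u)+\|T(h)\|_F$. With (7), this gives $\ddot\Phi\le-c_2\|h\|_w^2$ on $\mathcal B$.

The maximizer $\hat\xi$ of $\Phi$ on $\mathcal B$ therefore satisfies
$$c_2\|\hat\xi-\xi\|_w^2\le\langle\nabla\Phi(\xi),\hat\xi-\xi\rangle\quad\text{for all }\xi\in\mathcal B.\tag{8}$$
At $\xi=0$, the right side is $\sum_{i,j}R_{ij}(u)(\hat\xi_i\cdot u_j+u_i\cdot\hat\xi_j)$. By (5) and $\hat\xi_p\perp u_p$,
$$\|\hat\xi\|_w\lesssim\delta+\|\beta\|_w.\tag{9}$$

**Step 3: a uniform bound.** Fix $p$. Let $\Phi^{(p)}$ be $\Phi$ with each likelihood term involving $p$ replaced by its expectation. Choose a maximizer $\xi'$ of $\Phi^{(p)}$ on $\mathcal B$ as a measurable function of the remaining data. Put $\Delta=\Phi-\Phi^{(p)}$. Since $\langle\nabla\Phi^{(p)}(\xi'),\hat\xi-\xi'\rangle\le0$, (8) gives
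$$\|\hat\xi-\xi'\|_w^2\lesssim\sum_q\|\nabla_q\Delta(\xi')\|^2/w_q.$$

Conditionally on $\xi'$, Bernstein's inequality gives $\|\nabla_p\Delta(\xi')\|\lesssim w_p\delta_1$ with probability $1-O((N+J)^{-3})$. For $q$ on the opposite side, $\|\nabla_q\Delta(\xi')\|\lesssim(\omega_{pq}+\nu)/n$. By (6), these terms contribute $O(w_p\delta^2)$ in total. All other terms vanish. Thus $\|\hat\xi-\xi'\|_w^2\lesssim w_p\delta_1^2$, and so
$$\|\hat\xi_p-\xi'_p\|\lesssim\delta_1,\qquad\|\xi'\|_w\lesssim\delta_1+\|\beta\|_w.$$

With the other rows held at $x(\xi')$, the replaced terms sum to $w_p$ times a concave function of $x_p\in\mathbb R^d$. Its gradient at $u_p$ is $\mu_pu_p+O(\beta_p+\|\xi'\|_w)$. Compare $\xi'$ with the array obtained by setting $\xi'_p=0$. The penalty changes by $O(w_p\|\xi'_p\|\|\xi'\|_w)$, so optimality of $\xi'$ implies
$$0\le-\tfrac12\mu_p\|\xi'_p\|^2+O\{\|\xi'_p\|(\beta_p+\|\xi'\|_w)\}.$$
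Combining these bounds and taking a union bound over $p$,
$$\max_p\|\hat\xi_p\|\lesssim\delta_1+\max_p\beta_p.\tag{10}$$
In particular, $\hat\xi$ is interior to $\mathcal B$.

**Step 4: global optimality.** Put $\hat x=x(\hat\xi)$ and $H=\sum_pw_p\hat x_pu_p^\top$, so that $T:=T(\hat\xi)=H-H^\top$. Rotating all rows by $e^{sT}$ leaves $f$ unchanged. The derivative of the penalty along this rotation must therefore vanish:
$$\operatorname{tr}\{T^\top T(H+H^\top)\}=0.$$
As $H+H^\top=2\Gamma+O(\varepsilon)$ is positive definite, $T=0$. Hence $\hat x$ is stationary for $f$ itself on the product of spheres, that is,
$$\sum_qR_{pq}(\hat x)\hat x_q=w_p\mu_p(\hat x)\hat x_p.$$

The arrays $(b\cdot\hat x_p)_p$ thus lie in the kernel of $S_{\hat x}$. If $h$ is orthogonal to them in the inner product of $\|\cdot\|_w$, then $D(h,u)\ge(1-O(\varepsilon))\|h\|_w$. By (7), $S_{\hat x}(h)\ge(c_1/2)D(h,\hat x)^2$ for all scalar arrays, and hence for all vector arrays.

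Let $z$ be feasible in any dimension $K$. Concavity of $\ell$ gives
$$\begin{aligned}f(\hat x)-f(z)&\ge\sum_{i,j}R_{ij}(\hat x)(\hat x_i\cdot\hat x_j-z_i\cdot z_j)\\&=\tfrac12S_{\hat x}(z)+\tfrac12\sum_pw_p\mu_p(\hat x)(1-\|z_p\|^2)\ \ge\ \tfrac{c_1}4D(z,\hat x)^2.\end{aligned}\tag{11}$$
So $\hat x$, embedded in $\mathbb R^K$, is optimal for every $K\ge d$. Since all $\mu_p(\hat x)>0$, any other maximizer has unit rows $z_p=B\hat x_p$. Then $\hat x_p^\top(B^\top B-I)\hat x_p=0$ for all $p$, and (4) gives $B^\top B=I$. The rank assertions also follow from (4). This proves (a), and (9) and (10) prove (b).

**Step 5: local maximizers.** Let $z$ be a local maximizer in dimension $K>d$, and let $B$ attain $D(z,\hat x)$. Let $\Pi$ be an orthogonal projection of rank $K-d$ with $\Pi B=0$. Put $\rho_p=\|\Pi z_p\|$, so that $\|\rho\|_w\le D(z,\hat x)$.

Let $\Psi$ be a $K\times d$ matrix of independent standard normal variables, and put $g_p=\Pi\Psi\hat x_p$. For small $|s|$, the curve
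$$z_p(s)=\frac{z_p+sg_p}{\sqrt{1+2s\,z_p\cdot g_p+s^2\|g_p\|^2}}$$
is feasible. Write $t_{ij}(s)=z_i(s)\cdot z_j(s)$. Then $t_{ij}'(0)$ is a linear form in the four numbers $z_p\cdot g_q$, $p,q\in\{i,j\}$. Also, $t''_{ij}(0)$ equals
$$2g_i\cdot g_j-(\|g_i\|^2+\|g_j\|^2)\,z_i\cdot z_j$$
plus a quadratic form in the same four numbers. The coefficients of both forms are bounded by an absolute constant. Averaging over $\Psi$,
$$E(z_p\cdot g_q)^2=\rho_p^2,\qquad E(g_p\cdot g_q)=(K-d)\,\hat x_p\cdot\hat x_q.$$

The second derivative of $f(z(s))$ at $0$ is nonpositive for every $\Psi$. Taking its expectation and using (6),
$$2(K-d)\sum_{i,j}R_{ij}(z)(\hat x_i\cdot\hat x_j-z_i\cdot z_j)\le C_2D(z,\hat x)^2,$$
where $C_2$ depends only on $C$. By concavity, the sum is at least $f(\hat x)-f(z)$. By (11), the right side is at most $(4C_2/c_1)\{f(\hat x)-f(z)\}$. If $K-d>2C_2/c_1$, it follows that $f(z)=f(\hat x)$. This proves (c). ∎

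### 5.3 Proof of Corollary 1

Condition on the parameters. We have $\eta\le c_0$ with probability tending to 1. Given the parameter of $p$, the quantity $\beta_p$ is the norm of an average of independent, bounded, centered vectors. Hence $E\|\beta\|_w^2\lesssim1/N+1/J\le\delta^2$, and Hoeffding's inequality gives $\max_p\beta_p=O_P(\delta_1)$. Insert these bounds in (9) and (10).

For the last claim, the matrix with rows $v(a_j^*)$ has column space $V^*$. By (4), its $d$th singular value is of order $\sqrt J$. Its distance from $\hat A/\sqrt C$ is $O_P(\delta\sqrt J)$, which gives the bound on the angle. ∎

### 5.4 Proofs of the Propositions

*Proof of Proposition 1.* By symmetry assume $N\ge J$, and put $M^*=\Theta^*(A^*)^\top$. Cover the ball for each row by a net of mesh $N/n$. The product net has logarithmic size $O(N\log(n/N))$. When $\sum\omega_{ij}\le2n$, rounding to it changes $l$ by $O(N)$. Since $E\exp\{l(M)-l(M^*)\}=1$ for each $M$, a union bound gives
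$$l(\hat M)-l(M^*)=O_P(N\log(n/N)).$$

Suppose that $\operatorname{rank}(\hat M)<K$, and put $R=\nabla l(\hat M)$. Apply Lemma 2 to $(C/C')M^*$. With concavity, this gives
$$(1-C'/C)\langle R,\hat M\rangle\le\langle R,\hat M-M^*\rangle\le l(\hat M)-l(M^*).$$

Next rescale each nonzero row of $R$ to have norm $C$. The resulting matrix is feasible in dimension $J$, with $A=\sqrt CI_J$. Lemma 2 gives
$$\langle R,\hat M\rangle\ge C\sigma(-C)\sum_i\Big(\sum_j\omega_{ij}\Big)^{1/2}\gtrsim N\sqrt{n/N}$$
with probability tending to 1. As $n/N\to\infty$, the three displays are incompatible. ∎

*Proof of Proposition 2.* The residual $r=\sigma(\|\theta\|\|a\|t)-\sigma(Ct)$ is odd in $t$, and $rt>0$ for $t\ne0$. Lemma 1 gives B1. Inequality (2) and its equality case show that the largest singular value of $\kappa$ is 1, with multiplicity $d$. The operator is compact, so B2 holds. B3 holds because $u$ is uniform on the sphere. ∎

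*Proof of Proposition 3.* Let $C<\alpha\tau$. Let $g_k$ be the mass of axis $k$, and let $\rho_k$ have the distribution of $\|a\|$ on that axis. Define $u(\theta)$ as the maximizer over $\|x\|\le1$ of
$$\int\ell\{\sigma(a\cdot\theta),Cx\cdot v(a)\}\,G(da)=\sum_kg_kE\,\ell\{\sigma(\rho_k\theta_k),Cx_k\},\tag{12}$$
where the expectation is over $\rho_k$. By strong concavity, $u$ is Lipschitz and commutes with sign changes. The optimality condition is
$$g_k\{E\sigma(\rho_k\theta_k)-\sigma(Cu_k)\}=\mu u_k,\qquad\mu\ge0.\tag{13}$$
Thus $u_k$ has the sign of $\theta_k$. If $\mu=0$, then $C|u_k|\ge\alpha|\theta_k|$ for all $k$, contradicting $C<\alpha\tau$. So $\mu>0$ and $\|u\|=1$.

We claim that $C|u_k|<\rho|\theta_k|$ whenever $\theta_k\ne0$ and $\rho$ is in the support of $\rho_k$. If $\rho_k$ is constant, this follows from (13). In general, (13) gives $\mu|u_k|\lesssim|\theta_k|$ and
$$\mu\ge\big\|\big(g_k\{E\sigma(\rho_k\theta_k)-\tfrac12\}\big)_k\big\|-C/4.$$
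The norm on the right is bounded away from zero on $\mathcal T$, so the claim holds for small $C$.

Consequently $ru_kv_k>0$ almost surely for $a$ on axis $k$. For such $a$, the residual is odd in $\theta_k$ and even in the other coordinates. This gives the second identity of B1, with $\lambda>0$. It also shows that $\kappa$ splits into $d$ blocks with orthogonal domains and orthogonal ranges. For $\psi$ supported on axis $k$, B1 gives
$$E(\mu\phi^2)+E(\lambda\psi^2)-2E(r\phi\psi)=E\big\{ru_kv_k(\phi/u_k-\psi/v_k)^2;\ a\text{ on axis }k\big\}.$$
So each block has largest singular value 1, with multiplicity one. This proves B2.

Finally, $v^\top Bv=0$ forces the diagonal of $B$ to vanish. Then $u^\top Bu=0$ and invariance under sign changes force $B_{kk'}u_ku_{k'}=0$ almost surely. Hence $B=0$, which is B3. ∎

*Enlarging $\mathcal T$ and $\mathcal A$.* Under B1–B3, $u(\theta)$ maximizes the left side of (12) over the unit ball. That function is strongly concave because $\Sigma$ is positive definite. Its maximizer therefore extends $u$ to a Lipschitz map on $\mathbb R^d$. The Lagrange multiplier is continuous, and so remains positive near $\mathcal T$. There $\|u\|=1$ and the first identity of B1 holds. The same argument applies to $v$, and B2 and B3 are unchanged.
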